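\documentclass[11pt]{article}
\usepackage{a4}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumitem}

\newcommand{\bm}[1]{\mathbf{#1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\HLR}{\mathrm{HLR}}
\newcommand{\WNR}{\mathrm{WNR}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pf}{\noindent{\bf Proof}\par\smallskip}
\newtheorem{theorem}{Theorem}

\title{Report on the computational cost of Dirty Paper Coding Estimation
with a strong host}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Notation}

We work in the model of Comesa\~na-Alfaro and P\'erez-Gonz\'alez \cite{CP}
(see also \cite{DC}). A host
$\bm X\sim\mathcal N(\bm 0,\sigma_X^2\bm I_n)$ is watermarked with a lattice
$\Lambda\subset\mathbb R^n$ and a dither $\bm D$ uniform on the Voronoi region
$\mathcal V(\Lambda)$. The channel multiplies the result by an unknown gain
$t_0$ and adds noise $\bm N\sim\mathcal N(\bm 0,\sigma_N^2\bm I_n)$:
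\[
 \bm U=(\bm X-\bm D)\bmod\Lambda,\qquad
 \bm Y=\bm X-\alpha\bm U,\qquad
 \bm Z=t_0\bm Y+\bm N .
\]
The decoder observes $(\bm Z,\bm D)$ and knows every parameter except $t_0$.
Because of the dither, $\bm U$ is uniform on $\mathcal V(\Lambda)$, and
$\bm X,\bm U,\bm N$ are independent. With $\theta_0=1/t_0$,
\begin{equation}
 \theta_0\bm Z-\bm D\equiv(1-\alpha)\bm U+\theta_0\bm N \pmod\Lambda .
 \label{eq:basic}
\end{equation}

Units are chosen so that $\Lambda$ has second moment $1$ per dimension. The
Host to Lattice Ratio is then $\HLR=\sigma_X^2$, the watermark power is
$\sigma_W^2=\alpha^2$, and $\WNR=\sigma_W^2/\sigma_N^2$. Logarithms are
natural, and
\[
 \ell\triangleq\log\HLR .
\]

The analysis in \cite{CP} predicts a mean squared error (MSE) of order
$1/(n\,\HLR)$. The variance-based estimator, which ignores the watermark, only
reaches about $t_0^2/(2n)$. The improvement is paid for with a search. The
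main lobe of the likelihood has width of order $\HLR^{-1/2}$, and the
algorithms of \cite{CP} find it by scanning an interval of width at least of
order $n^{-1/2}$. They therefore examine of the order of $\sqrt{\HLR/n}$
candidates or more.

We ask how much of this cost is intrinsic. For Cartesian powers of a fixed
lattice, we show that the scan can be replaced by an algorithm of cost
$\HLR^{o(1)}$ as soon as $n/\ell\to\infty$. On the other hand, if Learning
With Errors (LWE) is exponentially hard, a decoder of cost below
$\HLR^{c/\log\log\HLR}$ gains nothing from the watermark, in the minimax sense
and to first order. The two bounds agree, up to the constant in the exponent,
for $e^{\ell^\epsilon}\le n\le e^{\ell^{1-\epsilon}}$. Finally, a different
embedder removes the search altogether and needs only the asymptotically least
possible number of samples.

The \emph{cost} of an estimator is the size of a randomized Boolean circuit
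that computes it from inputs rounded to $\ell^{O(1)}$ bits. For algorithms we
count operations on real numbers. Converting them to circuits has polynomial
overhead, which only changes the constants in our exponents. As is customary
\cite{BLPRS,GVV}, we do not track the exponentially small errors caused by
rounding and by finite-precision Gaussian sampling.

\section{Hypotheses}

The first hypothesis holds throughout. The others are used only where they
are named.

\begin{description}
\item[Hypothesis 1.] $\HLR\to\infty$, while $\alpha\in(0,1]$, $\sigma_N>0$ and
$0<t_-<t_+$ are fixed, and $t_0\in[t_-,t_+]$.
\item[Hypothesis 2.] $\Lambda$ contains the columns of a nonsingular matrix
$A$ with operator norm $\|A\|\le\ell^\kappa$, for a fixed $\kappa>0$.
\item[Hypothesis 3.] $\Lambda=\Lambda'\times\cdots\times\Lambda'$ for a fixed
lattice $\Lambda'$.
\end{description}

Hypothesis 3 is the low-dimensional case of \cite{CP}, and includes scalar
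quantizers. Hypothesis 2 is much weaker. A lattice of dimension $m$ and unit
second moment has covering radius at most $2\sqrt m$, so it contains $m$
independent vectors of length at most $4\sqrt m$. Hence Hypothesis 2 holds for
all lattices of dimension $\ell^{O(1)}$ and for their Cartesian powers. It
also holds, in any dimension, for Construction A applied to a binary code,
such as a convolutional code. Indeed, in that case
$\Delta\mathbb Z^n\subset\Lambda\subset(\Delta/2)\mathbb Z^n$, which forces
$\Delta^2\le48$.

The last hypothesis is computational. An LWE sample \cite{Regev} with secret
$\bm s\in\mathbb Z^k$, modulus $q$ and noise level $\eta$ is a pair
$(\bm a,b)$, where $\bm a$ is uniform on $q^{-1}\mathbb Z^k/\mathbb Z^k$ and
\[
 b=\langle\bm a,\bm s\rangle+e \bmod 1,\qquad e\sim\mathcal N(0,\eta^2).
\]
In a \emph{null} sample, $b$ is instead uniform and independent of $\bm a$.

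\begin{description}
\item[Hypothesis 4 (exponential hardness of LWE).] For every integer $p$
there is $\delta>0$ with the following property. For all large $k$, there are
a polynomially bounded $q\ge k^p$, a level $\eta\le k^{-p}$, and a
distribution of secrets with $\|\bm s\|\le k^2$, such that no circuit of size
$2^{\delta k}$ distinguishes independent LWE samples with a common secret from
null samples with advantage $1/2$.
\end{description}

This is the usual conjecture for LWE with polynomial modulus. Short secrets
are its normal form \cite{ACPS}. For the standard parameters, which we may
take to be $q\approx k^{p+1}$ and $\eta=k^{-p}$, the best known attacks take
time $2^{\Theta(k)}$ \cite{HKM}.

\section{Main results}

\begin{theorem}\label{th:lower}
Under Hypotheses 1, 2 and 4 there is $c>0$ with the following property.
Suppose that $n\to\infty$, and that $n$, the cost of the quantizer
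$Q_\Lambda$ and the cost of the estimator $\hat t$ are all at most
$\HLR^{c/\log\log\HLR}$. Then
\[
 \liminf_{\HLR\to\infty}\ \sup_{t_0\in[t_-,t_+]}\
 \frac{2n}{t_0^2}\,\E(\hat t-t_0)^2\ \ge\ 1 .
\]
\end{theorem}

\begin{theorem}\label{th:upper}
Under Hypotheses 1 and 3 there are constants $C_0,C$ such that, for large
$\HLR$ and $C_0\ell\le n\le\HLR^{1/\log\log\HLR}$, the algorithm of
Sect.~\ref{sec:alg} satisfies
\[
 \sup_{t_0\in[t_-,t_+]}\E(\hat t-t_0)^2\le\frac{C}{n\,\HLR}
\]
and uses at most $\HLR^{C/\log\log(n/\ell)}$ operations.
\end{theorem}

In particular, a large enough multiple of $\ell$ samples brings the cost below
any given power of $\HLR$. Now assume all four hypotheses, fix
$\epsilon\in(0,1/2)$, and let $e^{\ell^\epsilon}\le n\le e^{\ell^{1-\epsilon}}$.
The two theorems show that the least cost of beating the variance-based
estimator by a constant factor, for all $t_0$, is
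\begin{equation}
 \HLR^{\Theta(1/\log\log\HLR)} . \label{eq:theta}
\end{equation}
A cost of this form already reduces the MSE by a factor of order $\HLR$.

The last result concerns \emph{arbitrary} embedders. These compute $\bm Y$
from $\bm X$ and an independent key shared with the decoder, subject to
$\E\|\bm Y-\bm X\|^2\le n\sigma_W^2$. Put
\[
 n^*\triangleq\frac{\log\HLR}{\log(1+t_-^2\WNR)},
\]
and say that a scheme \emph{locks} if
$\Pr(|\hat t-t_0|\le\HLR^{-1/2})\to1$ for every $t_0\in[t_-,t_+]$.

\begin{theorem}\label{th:free}
Under Hypothesis 1:
\begin{enumerate}[label=(\alph*)]
\item Every scheme that locks has $\liminf n/n^*\ge1$.
\item For every $\epsilon>0$, some scheme locks with $n\le(1+\epsilon)n^*$
samples and $\ell^{O(1)}$ operations.
\item If $n/\ell\to\infty$ and $n=o(\HLR)$, some scheme using
$n\ell^{O(1)}$ operations has
$\E(\hat t-t_0)^2\le(1+o(1))\,\sigma_N^2/(n\sigma_X^2)$ for all
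$t_0\in[t_-,t_+]$.
\end{enumerate}
\end{theorem}

Part (a) shows that the requirement $n\ge C_0\ell$ in Theorem~\ref{th:upper}
is optimal up to the constant. The MSE in (c) is asymptotically the
pilot-based fundamental bound of \cite{CP}, and it is reached at every WNR.

Earlier gain estimators for quantization watermarks use Fourier analysis of
histograms \cite{EBG} or numerical maximization of the likelihood \cite{SL}.
We know of no computational lower bound for this problem, and of no earlier
lattice decoder whose cost is shown to be smaller than every power of $\HLR$.
The tools behind Theorems~\ref{th:lower} and~\ref{th:upper} come from
cryptography, and they are credited in the sections where they are used.

\section{Cost lower-bound}\label{sec:lower}

Relation (\ref{eq:basic}) is a real-valued relative of the hidden number
problem \cite{BV}. Brakerski et al.\ \cite{BLPRS} showed that the dimension of
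LWE can be traded for the size of the modulus, down to dimension one, and we
use this idea. Versions of LWE with Gaussian samples in high dimension are
studied in \cite{BRST,GVV}, and the sequential sampler in Step~2 is of Klein's
type \cite{Klein}. What has to be added is a simulation of the watermarking
channel itself, for any lattice. It must be accurate enough to preserve the
constant $1/2$ in the MSE.

We need one estimate. If $G$ is Gaussian with variance at least $k\ge1$, the
Fourier series of the density of $G\bmod1$ gives
\begin{equation}
 d_{\rm TV}(G\bmod1,\ \text{uniform})
 \le\sum_{j\ge1}e^{-2\pi^2kj^2}\le e^{-k}. \label{eq:wrap}
\end{equation}

Let $p=\lceil2\kappa\rceil+4$, and let $k$ be the largest integer with
$k^{(p+1)k}\le\sigma_X$. Then $k=\Theta(\ell/\log\ell)$, and
$\|A\|\le k^{2\kappa}$ for large $\HLR$. Take the LWE parameters given by
Hypothesis 4, and define
\[
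 r=k^{1-p},\qquad \sigma=\frac{t_-\sigma_X}{\|A\|},\qquad
 \omega_j=\frac{k^{pj}}{\sigma}\quad(1\le j\le k).
\]
For a secret $\bm s$, put $\xi=\sum_j\omega_js_j$ and
$v^2=r^2(k^4+2\|\bm s\|^2)$. For large $k$,
\begin{equation}
 |\xi|\le\frac{2k^{2+2\kappa}}{t_-k^k}\le e^{-k},
 \qquad v\|A\|\le\frac2k\le\frac{\sigma_N}{t_+}. \label{eq:small}
\end{equation}
The proof of Theorem~\ref{th:lower} has four steps. All distances are in total
variation.

\begin{enumerate}
\item An LWE sample can be turned into a pair that is within $ke^{-k}$ of
$(\bm a',\langle\bm a',\bm s\rangle+e'\bmod1)$, where $\bm a'$ is uniform on
$\mathbb R^k/\mathbb Z^k$ and $e'\sim\mathcal N(0,r^2(k^4+\|\bm s\|^2))$ is
independent of $\bm a'$.
\end{enumerate}

\pf
Add Gaussian noise to $b$ so that $e$ has standard deviation $k^2r$. Let
$\bm a'=\bm a+\bm g$ with $\bm g\sim\mathcal N(\bm0,r^2\bm I)$. Then
$b\equiv\langle\bm a',\bm s\rangle+e'$, where
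$e'=e-\langle\bm g,\bm s\rangle$. Given $e'$, the vector $\bm g$ is Gaussian
with covariance
\[
 r^2\bigl(\bm I+k^{-4}\bm s\bm s^T\bigr)^{-1}
 \succeq\frac{r^2}{2}\bm I\succeq\frac{k}{q^2}\bm I .
\]
By (\ref{eq:wrap}), $q\bm g\bmod1$ is then within $ke^{-k}$ of uniform. Since
$\bm a$ is uniform on $q^{-1}\mathbb Z^k/\mathbb Z^k$ and independent of
$(\bm g,e')$, the same holds for $\bm a'$ given $e'$.

\begin{enumerate}[start=2]
\item For any given $\mu$ and $\sigma'\ge\sigma$, an LWE sample can be turned
into a pair that is within $2ke^{-k}$ of $(z,\ \xi z+e''\bmod1)$, where
$z\sim\mathcal N(\mu,\sigma'^2)$ and $e''\sim\mathcal N(0,v^2)$ are
independent. The same procedure turns a null sample into a pair within
$2ke^{-k}$ of $(z,b)$, with $b$ uniform and independent of $z$.
\end{enumerate}

\pf
Consider the auxiliary Gaussian model in which
$z\sim\mathcal N(\mu,\sigma'^2)$ and $y_j=\omega_jz+f_j$, with independent
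$f_j\sim\mathcal N(0,r^2)$. In this model
\[
 \mathrm{Var}(y_j\mid y_1,\dots,y_{j-1})
 \ge\frac{\omega_j^2}{\sigma^{-2}+r^{-2}\sum_{i<j}\omega_i^2}
 \ge\frac{r^2k^{2pj}}{\sum_{i=0}^{j-1}k^{2pi}}
 \ge\frac{k^2}{2}\ge k .
\]
Take $(\bm a',b)$ from Step 1. For $j=1,\dots,k$, draw $y_j$ from its
conditional law given $y_1,\dots,y_{j-1}$, further conditioned on
$y_j\equiv a'_j\pmod1$. This is a one-dimensional discrete Gaussian. Then draw
$z$ from its conditional law given $\bm y$, and output $(z,b)$.

Had $a_j'$ been distributed as $y_j\bmod1$ is in the model, given the earlier
coordinates, the $j$th draw would be exact. By (\ref{eq:wrap}), a uniform
$a'_j$ introduces an error of at most $e^{-k}$. So, for uniform $\bm a'$, the
pair $(z,\bm y)$ is within $ke^{-k}$ of the auxiliary model. It is independent
of $e'$, because the draws use only $\bm a'$. Since $\bm s$ is an integer
vector,
\[
 b\equiv\langle\bm y,\bm s\rangle+e'
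 =\xi z+\langle\bm f,\bm s\rangle+e'\pmod1 ,
\]
and the last two terms have total variance $v^2$. For a null sample, $\bm a'$
is again within $ke^{-k}$ of uniform, and $b$ remains uniform and independent.

\begin{enumerate}[start=3]
\item Let $t_c$ lie in a fixed closed subinterval of $(t_-,t_+)$. From $n$
samples and a guess of $\|\bm s\|^2$ one can generate a pair $(\bm Z,\bm D)$
with the following law, up to distance $O(nke^{-k})$.
\begin{itemize}
\item For LWE samples and a correct guess, it is the law of the watermarking
model with $1/t_0=1/t_c+\xi$.
\item For null samples and any guess, it is the \emph{blind} law, in which
$\bm Z\sim\mathcal N(\bm0,t_c^2\sigma_X^2\bm I)$ and $\bm D$ is uniform and
independent of $\bm Z$.
\end{itemize}
\end{enumerate}

\pf
If $\bm Z\sim\mathcal N(\bm0,t_c^2\sigma_X^2\bm I)$, the covariance of
$A^{-1}\bm Z$ is at least $\sigma^2\bm I$. So each of its coordinates has
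conditional variance at least $\sigma^2$ given the previous ones. Generate
these coordinates one at a time by Step~2, and collect the second components
in a vector $\bm b$. Compute $v$ from the guess. Draw $\bm U$ uniformly on
$\mathcal V(\Lambda)$, which takes one call to $Q_\Lambda$, and draw
\[
 \bm N'\sim\mathcal N\bigl(\bm0,\ t_c^{-2}\sigma_N^2\bm I-v^2AA^T\bigr).
\]
This is a valid covariance by (\ref{eq:small}). Set
\[
 \bm D=\bigl[\bm Z/t_c+A\bm b+\bm N'-(1-\alpha)\bm U\bigr]\bmod\Lambda .
\]
Since $A\mathbb Z^n\subset\Lambda$, a uniform $\bm b$ makes $\bm D$ uniform.
This settles the null case.

For LWE samples, $A\bm b\equiv\xi\bm Z+A\bm e''\pmod\Lambda$. With
$\theta_0=1/t_c+\xi$ and a correct guess,
\[
 \bm D\equiv\theta_0\bm Z-(1-\alpha)\bm U-\bm N''\pmod\Lambda,
\]
where $\bm Z$, $\bm U$ and
$\bm N''\sim\mathcal N(\bm0,t_c^{-2}\sigma_N^2\bm I)$ are independent. By
(\ref{eq:basic}), the watermarking model obeys the same relation with
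$\bm N''=\theta_0\bm N$. In that model, $\bm Z$ given $(\bm U,\bm N)$ is
$\mathcal N(\bm N-t_0\alpha\bm U,\ t_0^2\sigma_X^2\bm I)$. The two laws of
$(\bm Z,\bm U,\bm N'')$ thus differ by a relative change $O(|\xi|)$ in two
variances and by a shift of the mean of $\bm Z$. Their Kullback--Leibler
divergence is $O(n\xi^2+n/\HLR)$. Pinsker's inequality, (\ref{eq:small}) and
the $n$ errors from Step 2 give the claim.

\begin{enumerate}[start=4]
\item If $c$ is small enough, an estimator that violates
Theorem~\ref{th:lower} contradicts Hypothesis 4.
\end{enumerate}

\pf
We may assume $\hat t\in[t_-,t_+]$. Suppose that, for some $\epsilon>0$ and
arbitrarily large $\HLR$, its MSE is at most $(1-4\epsilon)t_0^2/(2n)$ for
every $t_0$.

The blind law has Fisher information $2n/t_c^2$. For a smooth prior $\pi$ that
vanishes at the ends of its support and has Fisher information $I(\pi)$, the
van Trees inequality \cite{GL} bounds the average MSE from below by
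$[2n\int t^{-2}\pi(t)\,dt+I(\pi)]^{-1}$. Take $\pi$ supported on a short fixed
subinterval of $(t_-,t_+)$. For large $n$, this gives a point $t_c$ at which
the MSE under the blind law is at least $(1-\epsilon)t_c^2/(2n)$. We wire
$t_c$ and $A$ into the distinguisher.

Let $S=\HLR^{c/\log\log\HLR}$, so that $S=2^{O(ck)}$. For small $c$, we have
$nke^{-k}=o(1/n)$. Apply $\hat t$ to the output of Step 3. The mean of
$(\hat t-t_c)^2$ is then
\begin{itemize}
\item at most $(1-4\epsilon+o(1))\,t_c^2/(2n)$ for LWE samples and the correct
guess, since $|t_0-t_c|=O(e^{-k})$;
\item at least $(1-\epsilon-o(1))\,t_c^2/(2n)$ for null samples and every
guess.
\end{itemize}
For each of the $k^4+1$ guesses, average $(\hat t-t_c)^2$ over $n^2k$ runs on
fresh samples. Answer ``LWE'' if some average is below
$(1-2\epsilon)t_c^2/(2n)$. By Hoeffding's inequality, this test errs with
probability $o(1)$ in both cases. Its size is polynomial in $S$ and $k$, hence
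below $2^{\delta k}$ for small $c$. The choice of $c$ does not depend on
$\epsilon$, so Theorem~\ref{th:lower} follows.

\section{Optimization algorithm}\label{sec:alg}

The algorithm subtracts nearby observations from each other, which reduces the
host and widens the main lobe. This is the sieve of Blum, Kalai and Wasserman
\cite{BKW}, and of Bleichenbacher's attack on the hidden number problem (see
\cite{DHMP}). To feed it from few observations we form random sums of them, as
Lyubashevsky \cite{Lyu} did for noisy parities. Here the unknown is real and
the observations are not uniform on a finite group. We replace the usual
hashing argument by a bound on the side lobes of the target function. This
works down to $n=O(\ell)$, with a failure probability small enough to control
the MSE.

\subsection{Target function definition}

In this section $n$ denotes the number of blocks, which only changes
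constants. Constants may depend on $\Lambda'$, $\alpha$, $\sigma_N$ and
$t_\pm$.

Within a block, $(1-\alpha)\bm U\bmod\Lambda'$ is not uniform, because its
support is a proper fraction of the cell. So there is a nonzero vector $\bm w$
of the dual lattice for which
$\beta_0=\E e^{2\pi\ii(1-\alpha)\langle\bm w,\bm U\rangle}$ is nonzero. It is
real by symmetry. For block $i$, put
\[
 z_i=\langle\bm w,\bm Z_i\rangle,\qquad
 d_i=\langle\bm w,\bm D_i\rangle,\qquad
 e_i=\langle\bm w,(1-\alpha)\bm U_i+\theta_0\bm N_i\rangle .
\]
By (\ref{eq:basic}), $\theta_0z_i-d_i\equiv e_i\pmod1$. The number
\[
 \beta=\E e^{2\pi\ii e_i}
 =\beta_0e^{-2\pi^2\theta_0^2\sigma_N^2\|\bm w\|^2}
\]
has known sign and is bounded away from zero. Moreover, $z_i$ is the sum of a
term with bounded moments and a centred Gaussian of standard deviation
$\sigma_z=t_0\|\bm w\|\sigma_X$, which is independent of that term and of
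$e_i$. Define
\[
 F(\theta)=\frac1n\sum_ie^{2\pi\ii(\theta z_i-d_i)},\qquad
 F_0(\xi)=\frac1n\sum_ie^{2\pi\ii\xi z_i}.
\]
Uniformly in $\xi$,
\begin{equation}
\begin{aligned}
 &\E F(\theta_0+\xi)=\beta e^{-2\pi^2\sigma_z^2\xi^2}+O(1/\sigma_X),\\
 &|\E F(\theta_0+\xi)|,\ |\E F_0(\xi)|\le e^{-2\pi^2\sigma_z^2\xi^2}.
\end{aligned}\label{eq:mean}
\end{equation}
Our task is to find the peak of $F$ without scanning.

\subsection{Sieve-based optimization}

Set
\[
 M=\frac n\ell,\qquad h=\Bigl\lceil\frac{4\ell}{\log M}\Bigr\rceil,\qquad
 J=\Bigl\lceil\tfrac12\log\log M\Bigr\rceil,\qquad \Gamma=e^{C_2h},
\]
and let $R_0$ be the largest power of two not exceeding
$9^{-J}\sigma_X/(200\Gamma^2)$. The constant $C_2$ is fixed in Step 2 below and
does not depend on $C_0$. For large $C_0$, we therefore have $R_0\to\infty$.

An \emph{item} is a pair $(u,\phi)\in\mathbb R\times\mathbb R/\mathbb Z$. There
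are two operations.
\begin{itemize}
\item \emph{Draw.} Choose indices $i_1,i_1',\dots,i_h,i_h'$ independently and
uniformly, and $G\sim\mathcal N(0,1)$. Form
\[
 u=G+\sum_j(z_{i_j}-z_{i'_j}),\qquad \phi=\sum_j(d_{i_j}-d_{i'_j}),
\]
and keep the item if $|u|<R_0/2$.
\item \emph{Sieve by $K$.} Given items in a centred interval of length $R$,
cut the interval into $K$ cells of length $R'=R/K$. Pair the items of each
cell in order of arrival, and replace each pair by its difference $(u,\phi)$.
Keep the difference with probability $1/(2-2|u|/R')$ if $|u|<R'/2$, and
discard it otherwise.
\end{itemize}

The estimator is as follows, where $C_3$ is a large constant.
\begin{itemize}
\item Let $\hat\theta=1/t_+$, and let $R$ be the largest power of two not
exceeding $t_-$.
\item While $R\le R_0$:
 \begin{itemize}
 \item Write $R_0/R=K_1\cdots K_J$, with powers of two
 $K_j\le2(R_0/R)^{1/J}$.
 \item Make $\lceil e^{C_3\ell/J}\rceil$ fresh draws, and sieve the kept items
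 by $K_1,\dots,K_J$ in turn.
 \item Replace $\hat\theta$ by the point
 $\theta\in\{\hat\theta+j/(2R):|j|\le2\}$ that maximizes the sum of
 $\cos2\pi(\theta u-\phi)$ over the surviving items.
 \item Double $R$.
 \end{itemize}
\item Maximize $\mathrm{sign}(\beta)\,\mathrm{Re}\,F$ over the multiples of
$1/(\sigma_X\sqrt n)$ that lie within $1/R_0$ of $\hat\theta$.
\item Clip the maximizer to $[1/t_+,1/t_-]$ and output its reciprocal.
\end{itemize}

\subsection{Proof of Theorem~\ref{th:upper}}

For a random item, let $p(u)$ be the density of $u$, and put
\[
 g(u)=p(u)\,\E\bigl[e^{2\pi\ii(\theta_0u-\phi)}\,\big|\,u\bigr].
\]
For $\gamma>0$, call the item \emph{$(R,\gamma,\epsilon)$-regular} if
$|u|<R/2$ and, on this interval,
\[
 |Rp(u)-1|\le\epsilon,\qquad |Rg(u)/\gamma-1|\le\epsilon .
\]

\begin{enumerate}
\item There is a constant $C_1$ such that, with $\zeta=C_1M^{-1/2}$ and with
probability $1-O(\HLR^{-3})$, both $F(\theta_0+\xi)$ and $F_0(\xi)$ are within
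$\zeta$ of their means for all $|\xi|\le\ell$.
\end{enumerate}

\pf
Outside an event of probability $O(\HLR^{-3})$, all $|z_i|$ are at most
$\HLR$. Both functions and their means are then $O(\HLR)$-Lipschitz. Apply
Hoeffding's inequality on a grid of spacing $\HLR^{-2}$. The grid has
$O(\HLR^3)$ points, and $n\zeta^2=C_1^2\ell$, so a union bound suffices. The
interpolation error $O(1/\HLR)$ is $o(\zeta)$.

\medskip
In Steps 2 to 4 we fix data satisfying Step 1, so that probabilities refer
only to the randomness of the algorithm. We take $C_0$ large enough that
$\zeta\le|\beta|/4$ and $2\zeta\le M^{-1/4}$.

\begin{enumerate}[start=2]
\item A draw is kept with probability at least a constant times
$9^{-J}\Gamma^{-3}$. A kept draw is $(R_0,\gamma_0,9^{-J}/100)$-regular, where
$\gamma_0\ge\Gamma^{-2}$.
\end{enumerate}

\pf
Before the test $|u|<R_0/2$, the Fourier transforms of $p$ and $g$ are
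\[
 \hat p(\xi)=|F_0(\xi)|^{2h}e^{-2\pi^2\xi^2},\qquad
 \hat g(\xi)=|F(\theta_0+\xi)|^{2h}e^{-2\pi^2(\theta_0+\xi)^2}.
\]
Both are nonnegative. For $|\xi|\le\ell$, Step 1 and (\ref{eq:mean}) bound
each of the $2h$th powers by
\[
 4^he^{-4\pi^2h\sigma_z^2\xi^2}+(2\zeta)^{2h},
 \qquad\text{where}\quad(2\zeta)^{2h}\le M^{-h/2}\le\HLR^{-2}.
\]
For $|\xi|>\ell$ the powers are at most $1$, and the Gaussian factors make the
contribution of this range $O(e^{-\ell^2})$. Therefore
\[
 \int\hat p=O(4^h/\sigma_X),\qquad
 \int|\xi|\,(\hat p+\hat g)=O(4^h/\sigma_X^2).
\]
In the other direction, $|F(\theta_0+\xi)|\ge|\beta|/2$ for
$|\xi|\le1/(10\sigma_z)$. So $g(0)=\int\hat g$ is real, and is at least a
constant times $(|\beta|/2)^{2h}/\sigma_X$. Since $|g|\le p$, we can fix $C_2$
so that
\[
 \frac1{\Gamma\sigma_X}\le g(0)\le p(0)\le\frac{\Gamma}{\sigma_X},
 \qquad \sup|p'|,\ \sup|g'|\le\frac{\Gamma}{\sigma_X^2}.
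\]
On $|u|<R_0/2$, both $p(u)/p(0)$ and $g(u)/g(0)$ are thus within
$\Gamma^2R_0/(2\sigma_X)\le9^{-J}/400$ of $1$. The probability of keeping the
draw is at least $R_0p(0)/2$. Dividing $p$ and $g$ by this probability gives
regularity, with $\gamma_0=g(0)/p(0)$.

\begin{enumerate}[start=3]
\item Sieve $N\ge2K$ independent $(R,\gamma,\epsilon)$-regular items by $K$,
where $\epsilon\le1/100$. Conditionally on the cells of the items and on which
differences are kept, the outputs are independent and
$(R/K,\gamma^2,9\epsilon)$-regular. There are at least $N/10$ of them, except
with probability $e^{-\Omega(N)}$.
\end{enumerate}

\pf
Condition on the cells. This fixes the pairing, which has at least
$(N-K)/2\ge N/4$ pairs, and leaves the items independent. On its cell, each
item has $p=1/R'$ and $g=\gamma/R'$, up to a relative error
$2\epsilon/(1-\epsilon)\le2.03\epsilon$.

The difference of a pair has
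\[
 p(u)=\int p_1(x+u)p_2(x)\,dx,\qquad
 g(u)=\int g_1(x+u)\overline{g_2(x)}\,dx .
\]
Up to a relative error $4.11\epsilon$, these equal $(1-|u|/R')/R'$ and
$\gamma^2$ times that function. The acceptance rule cancels the triangular
factor on $|u|<R'/2$, and accepts with probability at least $0.47$. After
normalization, the relative errors are at most
$8.22\epsilon/(1-4.11\epsilon)\le9\epsilon$. Different pairs are accepted
independently, so Hoeffding's inequality gives the count.

\begin{enumerate}[start=4]
\item For large $C_3$, the loop ends with
$|\hat\theta-\theta_0|\le1/(2R_0)$, except with probability
$e^{-\Omega(\ell^2)}$. The whole algorithm uses $e^{O(\ell/J)}$ operations.
\end{enumerate}

\pf
After $J$ sieves, the items are $(R,\gamma,1/100)$-regular with
$\gamma=\gamma_0^{2^J}$. Since $2^J\le2(\log M)^{0.35}$ and
$h\le5\ell/\log M$, we have $h2^J=O(\ell/J)$. Consequently $1/\gamma$,
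$\Gamma$ and every $K_j$ are $e^{O(\ell/J)}$. So are $\ell$, $n$ and $90^J$,
because $J\le\log\ell$ and $\log n\le\ell/\log\ell$. By Steps 2 and 3, a large
$C_3$ therefore ensures that every list has at least
$\max(2\max_jK_j,\ \ell^2/\gamma^2)$ items, except with probability
$e^{-\Omega(\ell^2)}$.

Assume $|\hat\theta-\theta_0|\le1/R$, which is true at the start. Write
$\mathrm{sinc}\,x=\sin(\pi x)/(\pi x)$. For each surviving item, regularity
gives
\[
 \bigl|\E\cos2\pi(\theta u-\phi)
 -\gamma\,\mathrm{sinc}\bigl(R(\theta-\theta_0)\bigr)\bigr|\le\gamma/100 .
\]
The five empirical averages are within $\gamma/10$ of their means, except with
probability $e^{-\Omega(\ell^2)}$. One of the five points is within $1/(4R)$ of
$\theta_0$, and there the sinc exceeds $0.9$. At distance more than $1/(2R)$
the sinc is below $2/\pi<0.64$. Hence the maximizer is within $1/(2R)$ of
$\theta_0$, which is the assumption for the next round.

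There are $O(\ell)$ rounds. The last maximization takes
$O(9^J\Gamma^2n^{3/2})$ operations. Both contributions are $e^{O(\ell/J)}$,
which is $\HLR^{O(1/\log\log M)}$.

\begin{enumerate}[start=5]
\item The output has MSE $O(1/(n\,\HLR))$.
\end{enumerate}

\pf
Put $x=\sigma_z(\theta-\theta_0)$ and $y_i=z_i/\sigma_z$. The function
maximized at the end is
\[
 \psi(x)=\frac{\mathrm{sign}(\beta)}n\sum_i\cos2\pi(e_i+xy_i).
\]
For $|x|\le x_0$, the quantity $-\psi''(x)/(4\pi^2)$ is at least the average of
\[
 \mathrm{sign}(\beta)\,y_i^2\cos2\pi e_i-y_i^2\min(2,\,2\pi x_0|y_i|).
\]
These variables are i.i.d.\ and uniformly subexponential, with mean
$|\beta|-O(x_0)-o(1)$. Fix $x_0$ so that this mean is at least $|\beta|/2$. By
Bernstein's inequality, $\psi''\le-\pi^2|\beta|$ on $[-x_0,x_0]$, except with
probability $e^{-\Omega(n)}$. For large $C_0$ this is $O(\HLR^{-3})$.

Let $x_1=O(n^{-1/2})$ correspond to the grid point nearest to $\theta_0$. It is
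not random. On the event of Step 4 it is among the points examined, so the
maximizer $\hat x$ has $\psi(\hat x)\ge\psi(x_1)$. By Step 1 and
(\ref{eq:mean}), this forces $|\hat x|\le x_0$ once $C_0$ is large enough.
Strong concavity then gives
\[
 |\hat x-x_1|\le\frac{2|\psi'(x_1)|}{\pi^2|\beta|}.
\]
Now $\psi'(x_1)$ is an average of $n$ i.i.d.\ terms of bounded variance. Their
mean is $O(|x_1|+1/\sigma_X)$, because $y_i$ is within $O(1/\sigma_X)$ in mean
square of a centred Gaussian independent of $e_i$. Thus
$\E\psi'(x_1)^2=O(1/n)$, and the good events contribute $O(1/(n\,\HLR))$ to
the MSE. The output is bounded, so the other events contribute
$O(\HLR^{-3})$. This proves Theorem~\ref{th:upper}.

\medskip
\noindent{\bf Advantages}:
\begin{itemize}
\item The embedder of \cite{CP} is unchanged, and every fixed $\alpha$ and WNR
is allowed. In particular, the total noise may exceed the second moment of the
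lattice.
\item The decoder never calls the lattice quantizer.
\end{itemize}

\noindent{\bf Drawbacks}:
\begin{itemize}
\item The constants are large and grow with the dimension of $\Lambda'$. We
claim no speed-up at the $30$--$40$ dB simulated in \cite{CP}.
\item The MSE has the order of the bound in \cite{CP}, but not its constant.
\end{itemize}

\section{Fundamental bounds}\label{sec:free}

\subsection{Least number of samples}

We prove Theorem~\ref{th:free}(a). Let $\bm K$ be the key. For a fixed gain
$t$,
\begin{align*}
 h(\bm Z|\bm K)
 &=h(\bm Z|\bm X,\bm K)+h(t\bm X)-h(t\bm X|\bm Z,\bm K)\\
 &\ge h(\bm N)+h(t\bm X)-h(t\bm X-\bm Z)
 \ \ge\ h(t\bm X)-\frac n2\log(1+t^2\WNR),
\end{align*}
where $h$ now denotes differential entropy. Let the gain $T$ be uniform on
$[t_-,t']$, with $t_-<t'\le t_+$. Then
$\E\|\bm Z\|^2\le n[t'^2(\sigma_X+\sigma_W)^2+\sigma_N^2]$, and so
\[
 I(T;\bm Z|\bm K)\le h(\bm Z)-h(\bm Z|T,\bm K)
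 \le n\Bigl[\log\frac{t'}{t_-}+\frac12\log(1+t'^2\WNR)+o(1)\Bigr].
\]
If the scheme locks, dominated convergence gives
$\Pr(|\hat t-T|>\HLR^{-1/2})\to0$. Fano's inequality then yields
$I(T;\bm Z|\bm K)\ge(1-o(1))\ell/2$. Letting $t'\downarrow t_-$ finishes the
proof.

\subsection{Estimation without a search}

To prove (b) and (c), we scale the lattice by a norm of the host, as in
Rational Dither Modulation \cite{RDM}. That technique lets data be decoded
without knowing the gain. Here the data are the digits of the norm itself,
from which the gain follows. We use two known results.
\begin{itemize}
\item \emph{Outer code} \cite{Forney}. For each rate below $1$ there is $f>0$
such that, at all large lengths, some binary code of that rate can be encoded,
and decoded from any fraction $f$ of errors, in polynomial time.
\item \emph{Inner code} \cite{Costa,ESZ}. For $\tau>0$, $f>0$ and any rate
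below $\frac12\log(1+\sigma_W^2/\tau)$, there is a dithered lattice dirty paper
code of some fixed length, with at least that rate and with power
$\sigma_W^2$. In Gaussian noise of variance $\tau$, its error probability is at
most $f/4$ for every message and every interference vector.
\end{itemize}
Fix $\tau>\sigma_N^2/t_-^2$. The overall rate can be brought arbitrarily close
to $\frac12\log(1+t_-^2\WNR)$. Let the subscript $r$ denote the first $r$
samples. The scheme is the following.
\begin{itemize}
\item The embedder leaves $\bm X_r$ unchanged, and computes
$\varrho=\|\bm X_r\|/(\sqrt r\sigma_X)$.
\item It clips $\varrho$ to $[1/2,2]$ and rounds it to a multiple
$\tilde\varrho$ of $1/(n\sigma_X)$.
\item It encodes $\tilde\varrho$ in the remaining samples with the two codes,
using independent dithers and treating $\bm X/\varrho$ as the interference. If
$\bm Y'$ is the resulting marked signal, it sends $\varrho\bm Y'$. The power
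constraint holds because $\E\varrho^2=1$.
\item The decoder computes $\hat\varrho=\|\bm Z_r\|/(\sqrt r\sigma_X)$ and
divides the remaining samples by $\hat\varrho$. It adds Gaussian noise of
variance $\max(0,\tau-\sigma_N^2/\hat\varrho^2)$ and decodes $\tilde\varrho$.
\item The output is $\hat\varrho/\tilde\varrho$, clipped to $[t_-,t_+]$.
\end{itemize}

Let $G=\langle\bm N_r,\bm X_r\rangle/\|\bm X_r\|$. It is
$\mathcal N(0,\sigma_N^2)$ and independent of $\bm X_r$. For a small constant
$\epsilon'$, the event
\[
 |\varrho-1|\le\epsilon',\qquad |G|\le\epsilon'\sqrt r,\qquad
 \|\bm N_r\|^2\le2r\sigma_N^2
\]
fails with probability $e^{-\Omega(r)}$. Since
$\|\bm Z_r\|^2=(t_0\|\bm X_r\|+G)^2+\|\bm N_r\|^2-G^2$, on this event
\begin{equation}
 \frac{\hat\varrho}{\varrho}-t_0
 =\frac{G+O(\sqrt r/\sigma_X)}{\sqrt r\,\sigma_X\varrho}. \label{eq:ref}
\end{equation}
In particular, $\sigma_N^2/\hat\varrho^2\le\tau$ for small $\epsilon'$.

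Condition on $(\bm X_r,\bm N_r)$ in this event. The inner decoder sees
$(1+\delta)\bm Y'$ in Gaussian noise of variance exactly $\tau$, where
\[
 \delta=\frac{t_0\varrho}{\hat\varrho}-1
 =O\Bigl(\frac{\epsilon'}{\sigma_X}+\frac1{\sigma_X^2}\Bigr).
\]
In one inner block, the shift $\delta\bm Y'$ changes the error probability by
at most $|\delta|\,\E\|\bm Y'\|/\sqrt\tau=O(\epsilon')+o(1)$. Choose
$\epsilon'$ so that this is below $f/4$. The blocks then fail independently,
each with probability at most $f/2$. By Hoeffding's inequality, the outer
decoder fails with probability exponentially small in the coded length.

For (b), take $n=\lfloor(1+\epsilon)n^*\rfloor$ and
$r=\lfloor\epsilon n^*/2\rfloor$. The message has $(1+o(1))\ell/2$ nats, so it
fits in the other samples if the overall rate is close enough to its limit. By
(\ref{eq:ref}), the error is of order $1/(\sqrt r\sigma_X)$ in probability,
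which is $o(\HLR^{-1/2})$.

For (c), pad the message so that the code occupies $O(\ell)$ samples and fails
with probability at most $\HLR^{-3}$. Then $r=(1-o(1))n$, and all failure
events together have probability $o(1/(n\,\HLR))$. The rounding error is
$O(1/(n\sigma_X))$. Since $\E\varrho^{-2}=r/(r-2)$ and $r=o(\sigma_X^2)$,
formula (\ref{eq:ref}) bounds the MSE by $(1+o(1))\sigma_N^2/(n\sigma_X^2)$.

In both cases the work consists of two norms and a code of length $O(\ell)$.
This proves Theorem~\ref{th:free}.

\section{Intuitive insights}

Locating the main lobe means learning $\ell/2$ nats about the gain. However
strong the host is, each sample supplies at most Costa's capacity, and this
accounts for $n^*$.

A lattice that is fixed in advance delivers these nats in encrypted form. Each
observation multiplies the gain by a huge random number and reveals a noisy
remainder. Cut into about $\ell/\log\ell$ digits, the gain becomes an LWE
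secret. Hard lattice problems have been used on purpose to hide watermarks
from parties without the key \cite{CLUE}. Here the hardness is unintended, and
it affects the decoder who holds the key. It is not inherent in the estimation
problem, as Theorem~\ref{th:free} shows.

The same quantity $\ell/\log\ell$ appears in the algorithm for a different
reason. With $J$ sieves, each one must shrink the host by a factor
$e^{O(\ell/J)}$, while the noise of $2^J$ items accumulates. With enough
samples, the balance is reached when $J$ is of order $\log\ell$.

Two cases remain open. For $n$ polynomial in $\ell$, say $n=\ell^2$, the
conditional lower bound has exponent $c/\log\log\HLR$ and the upper bound has
exponent $C/\log\log\log\HLR$. For good lattices of growing dimension,
Theorem~\ref{th:lower} applies whenever Hypothesis 2 and the bound on the
quantizer's cost hold, but Theorem~\ref{th:upper} does not. We do not know
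whether a power of $\HLR$ is necessary there.

\end{document}
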